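\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Lp}[1]{\|#1\|_{L^p}}

\title{\LARGE\bf Optimal Last-Iterate Rates for\\ Constrained Stochastic Monotone Nash Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic approximation methods for monotone Nash games attain the rate $k^{-1/2}$ at an averaged profile that the players never use. We determine how fast the profiles actually played can approach equilibrium when each round supplies one noisy evaluation of the game mapping. The optimal dimension-free root-mean-square rate that holds at every round is $\Theta(k^{-1/3})$. The best previous rate was $k^{-1/4}$, for Lipschitz mappings. More generally, we find the exact trade-off between play and computation. The played profiles can converge at rate $k^{-\alpha}$ while a reported profile converges at rate $k^{-\beta}$ if and only if $\alpha\le 1/3$, $\beta\le 1/2$ and $2\alpha+\beta\le1$. The whole frontier is attained, without logarithmic factors in the dual gap, by an uncoupled single-loop method that needs no continuity of the mapping. With functional constraints, the method samples one constraint per round and drives the infeasibility of its iterates to zero at the same rate. The lower bound applies to every randomized method, centralized or not, and holds already for bilinear zero-sum games with Gaussian noise.
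\end{abstract}

\section{Introduction}
The Nash equilibrium \cite{nash} is the standard solution concept for competition in markets and networks, and monotone games \cite{rosen,fp} are a broad class in which it can be computed. We consider $N$ players whose costs are uncertain. Given the strategies $x_{-i}$ of the others, player $i$ faces the following problem.
\begin{tcolorbox}
\vspace{-0.1in}
\begin{equation}\label{game}
\min_{x_i\in X_i}\quad H_i(x)\triangleq\E[h_i(x_i,x_{-i},\xi)]. \tag{P$_i$}
\end{equation}
\end{tcolorbox}
\noindent Here $X_i$ is compact and convex, and $H_i$ is convex in $x_i$. Convex functional constraints may be imposed as well. The game mapping $F=(F_1,\dots,F_N)$ collects the players' subgradients and is assumed monotone. In round $k$ the players use a profile $x_k$ and observe one unbiased estimate of $F(x_k)$.

An important special case is the minimax problem, where $N=2$ and $H_2=-H_1$. Our lower bounds use only its bilinear instances.
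\begin{tcolorbox}
\vspace{-0.1in}
\begin{equation}\label{bil}
\min_{\|u\|\le1}\ \max_{\|u'\|\le1}\ (u-z^*)^TM(u'-z^*),\qquad M=M^T\in\R^{d\times d},\quad \|M\|\le1,\quad \|z^*\|\le\tfrac12 .
\end{equation}
\end{tcolorbox}

\noindent\textbf{Existing methods and research gap.}
Stochastic approximation (SA) was applied to variational inequalities (VIs) in \cite{jx}, and averaging gives the optimal rate $k^{-1/2}$ in the dual gap \cite{jnt}. Alizadeh, Jalilzadeh and Yousefian \cite{ajy} asked whether constrained stochastic games admit the rates known for optimization. Their randomized Lagrangian method (RLSA) samples one constraint per round and attains $\log(k)/\sqrt k$ for both the gap and the infeasibility of an averaged iterate; see also \cite{bdk}. They also asked about almost sure convergence of the infeasibility, and proved it along a subsequence.

Costs and constraint violations, however, are incurred at the profiles $x_k$, and these bounds do not control them. In convex minimization this distinction is harmless, because the query points themselves can converge at rate $k^{-1/2}$ \cite{cut}. In Lipschitz monotone games without noise, the played profiles can likewise match the optimal rate $1/k$ \cite{cz}.

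With noise, the known rates are much slower. Abe et al.\ \cite{abe} obtain $\tilde{\mathcal O}(K^{-1/7})$ at a prescribed horizon $K$. Kim and Alacaoglu \cite{ka} prove a root-mean-square rate of $k^{-1/4}$ at every round, improving on the rates $k^{-1/5}$ surveyed in their paper. Their result needs a Lipschitz mapping, although it allows unbounded sets. Recursive regularization gives a residual of $\tilde{\mathcal O}(K^{-1/2})$ \cite{cl,ala,jlz}, but at the output point only. The rate $k^{-1/2}$ is also available if one sample can be evaluated at two profiles \cite{ka}, which repeated play does not permit. Barriers to last-iterate convergence are known for uncoupled players with bandit feedback \cite{fiegel}. For noisy gradient feedback, we know of no earlier result that excludes the rate $k^{-1/2}$.

\begin{table}[h]
\centering\small
\caption{Rates for stochastic monotone games with a fresh sample at each evaluation}\label{tab}
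\begin{tabular}{|c|c|c|c|}
\hline
Ref. & Mapping & Played profile & Reported profile\\\hline
RLSA \cite{ajy} & continuous & -- & $\log(k)/\sqrt k$\\\hline
Recursive regularization \cite{cl,ala,jlz} & Lipschitz & -- & $\tilde{\mathcal O}(k^{-1/2})$\\\hline
Anchored SA \cite{ka} & Lipschitz & $k^{-1/4}$ & $k^{-1/4}$\\\hline
This paper, $\beta=1/3$ & bounded & $k^{-1/3}$ & $k^{-1/3}$\\\hline
This paper, $\beta=1/2$ & bounded & $k^{-1/4}$ & $k^{-1/2}$\\\hline
This paper, lower bound & affine & \multicolumn{2}{c|}{$k^{-\alpha}$ and $k^{-\beta}$ require $2\alpha+\beta\le1$}\\\hline
\end{tabular}
\end{table}

\noindent\textbf{Main contributions.} Our results are summarized in Table~\ref{tab}.

\noindent(i) \textit{A method with optimal last-iterate rates.} For every $\beta\in[1/3,1/2]$ we give an uncoupled method whose played profiles converge at rate $k^{-(1-\beta)/2}$ and whose average converges at rate $k^{-\beta}$ (Theorem~\ref{thm:up}). It needs neither a horizon nor smoothness. The guarantee extends to the constrained problem of \cite{ajy}. Under a higher moment bound, the infeasibility of the whole sequence of iterates vanishes almost surely.

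\noindent(ii) \textit{A matching lower bound for all methods.} To locate an $\epsilon$-equilibrium of \eqref{bil}, a method must first play profiles whose squared gaps sum to order $1/\epsilon$ (Theorem~\ref{thm:low}). Hence $k^{-1/3}$ is optimal, and games are strictly harder than optimization at the level of actual play. Moreover, reporting at the rate $k^{-1/2}$, or having regret $\mathcal O(\sqrt k)$, limits the played profiles to the rate $k^{-1/4}$.

\medskip
\noindent\textbf{Outline of the paper.} Section~\ref{sec:pre} fixes the assumptions and error metrics, and Section~\ref{sec:alg} describes the method. Upper bounds are proved in Section~\ref{sec:rate} and lower bounds in Section~\ref{sec:low}. Section~\ref{sec:con} concludes. The lemmas are proved in Section~\ref{sec:app}.

\section{Preliminaries}\label{sec:pre}
Let $X\triangleq\prod_iX_i\subseteq\R^n$. We work with the following formulation.
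\begin{tcolorbox}
\vspace{-0.1in}
\begin{equation}\label{csvi}
\begin{aligned}
&\text{Find } x\in\mathcal X \text{ with } F(x)^T(y-x)\ge0 \text{ for all } y\in\mathcal X,\\
&\text{where } \mathcal X\triangleq\{x\in X\mid f_j(x)\le0,\ j=1,\dots,J\}.
\end{aligned}\tag{cSVI}
\end{equation}
\end{tcolorbox}
\noindent Its solutions are equilibria when each constraint is either private to one player or shared by all. We first treat $\mathcal X=X$. Corollary~\ref{cor:con} reduces the general case to this one.

\begin{assumption}[Problem properties]\label{as:p}
(i) The set $X$ is nonempty, compact and convex, with diameter at most $D$. (ii) The mapping $F:X\to\R^n$ is monotone and $\|F(x)\|\le G$ on $X$.
\end{assumption}

\begin{definition}[Error metrics]
For $x\in X$, the dual gap, the gap and the deviation gain of player $i$ are
\begin{gather*}
\Gap^*(x)\triangleq\sup_{y\in X}F(y)^T(x-y),\qquad \Gap(x)\triangleq\sup_{y\in X}F(x)^T(x-y),\\
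\Gamma_i(x)\triangleq H_i(x)-\min_{y_i\in X_i}H_i(y_i,x_{-i}).
\end{gather*}
The exploitability, or Nikaido--Isoda gap, is $\Gamma\triangleq\sum_i\Gamma_i$.
\end{definition}

For the games \eqref{bil}, the mapping is affine with a skew-symmetric linear part, and $\Gap^*=\Gap=\Gamma$.

Fix any maximal monotone operator $A$ whose graph contains that of $F+\mathcal N_X$, where $\mathcal N_X$ is the normal cone. Such an operator exists by Zorn's lemma and is used only in the analysis. All our metrics are small near a point where $A$ has a small element.

\begin{lemma}\label{lem:gap}
Under Assumption~\ref{as:p}, the domain of $A$ is $X$. For $x\in X$ and $v\in A(y)$ the following hold.

\noindent(i) $\Gap^*(x)\le G\|x-y\|+D\|v\|$.

\noindent(ii) If $F$ is $L$-Lipschitz, then $\Gamma(x)\le\Gap(x)\le(G+LD)\|x-y\|+D\|v\|$.

\noindent(iii) $\max_i\Gamma_i(x)\le GD\tau+\log(1/\tau)\,\Gap^*(x)$ for every $\tau\in(0,1]$.
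\end{lemma}

We write $\Lp{Y}\triangleq(\E\|Y\|^p)^{1/p}$. The next inequality is a standard form of the uniform smoothness of $L^p$; see \cite{pin}.

\begin{lemma}\label{lem:lp}
Let $p\ge2$, and let $Y,W\in L^p$ take values in a Euclidean space, with $\E[W\mid Y]=0$. Then $\Lp{Y+W}^2\le\Lp{Y}^2+(p-1)\Lp{W}^2$.
\end{lemma}

\section{Algorithm outline}\label{sec:alg}
Algorithm~\ref{alg} is a projected SA scheme in which the iterate is pulled toward several \emph{centers}. Each center is a running average of past play, and the averages have geometrically increasing memory. Fix $\beta\in[1/3,1/2]$. For $k,\ell\ge1$ set
\[
s_k\triangleq k+7,\quad \gamma_k\triangleq s_k^{\beta-1},\quad \mu_k\triangleq s_k^{-\beta},\quad \theta_k\triangleq\sqrt{\gamma_k},\quad a_\ell\triangleq2^{-\ell},\quad w_{\ell,k}\triangleq[8^{-\ell}-\mu_k]_+ .
\]

\begin{algorithm}[h]
\caption{Multi-center stochastic approximation}\label{alg}
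\begin{algorithmic}[1]
\State \textbf{input}: $x_1\in X$; set $c_{\ell,1}:=x_1$ for all $\ell\ge1$
\For{$k=1,2,\dots$}
\State Play $x_k$ and observe $g_k:=F(x_k,\xi_k)$
\State Update the profile and the centers:
\begin{align*}
x_{k+1}&:=\Pi_X\Big[x_k-\gamma_k\Big(\tfrac DG\,g_k+\mu_k(x_k-x_1)+\textstyle\sum_{\ell\ge1}a_\ell w_{\ell,k}(x_k-c_{\ell,k})\Big)\Big],\\
c_{\ell,k+1}&:=c_{\ell,k}-\gamma_ku_{\ell,k},\qquad u_{\ell,k}:=w_{\ell,k}(c_{\ell,k}-x_k)+\mu_k(c_{\ell,k}-x_1).
\end{align*}
\EndFor
\end{algorithmic}
\end{algorithm}

Call level $\ell$ \emph{active} at time $k$ if $w_{\ell,k}>0$. An inactive level has always been inactive, so it has $c_{\ell,k}=x_1$ and $u_{\ell,k}=0$. Thus only $\mathcal O(\log k)$ centers are stored. The updates separate over the players, and each player uses only its own block of $g_k$.

\begin{remark}
The term $\mu_k(x_k-x_1)$ is iterative Tikhonov regularization \cite{kns}, or Halpern anchoring \cite{hal}. A single moving center appears in \cite{zhang}, and regularization on many scales appears in \cite{az,cl}. The analysis in \cite{ka} compares the iterates with one noise-free sequence. Noise then accumulates to a distance of order $\sqrt{\gamma_k/\mu_k}$, which leads to the rate $k^{-1/4}$. We use a hierarchy of comparison sequences, each driven by the slower centers of the actual run. The shallowest one stays within order $\sqrt{\gamma_k}$ of the iterates.
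\end{remark}

\begin{assumption}[Random samples]\label{as:s}
The samples $\xi_k$ are independent copies of $\xi$, and $F(\cdot,\cdot)$ is measurable. For some $p\ge2$ and all $x\in X$, we have $\E[F(x,\xi)]=F(x)$ and $\E\|F(x,\xi)\|^p\le G^p$.
\end{assumption}

The hypotheses of \cite{ajy} imply this assumption with $p=2$. Let $\mathcal F_k\triangleq\sigma(\xi_1,\dots,\xi_{k-1})$ and $\delta_k\triangleq g_k-F(x_k)$. \emph{Until the statement of Theorem~\ref{thm:up}, we translate and rescale so that $x_1=0$ and $D=G=1$.}

\begin{remark}\label{rem:b}
We have $\gamma_k\mu_k=1/s_k$, $\gamma_k\le\mu_k\le\min\{\theta_k,1/2\}$, $\sum_{\ell\ge1} a_\ell=1$ and $\sum_\ell a_\ell w_{\ell,k}\le1/15$. The center $c_{\ell,k+1}$ is a convex combination of $c_{\ell,k}$, $x_k$ and $0$, so all centers lie in $X$. An active level has $w_{\ell,k}+\mu_k=8^{-\ell}$. Hence $\|u_{\ell,k}\|\le8^{-\ell}$ for all $\ell$ and $k$.
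\end{remark}

\begin{definition}[Comparison sequences]\label{def:c}
Fix a depth $m\ge1$ and put $a_0\triangleq1$. Equip the vectors $Y=(y_0,\dots,y_{m-1})\in(\R^n)^m$ with the inner product $\langle Y,Y'\rangle\triangleq\sum_{\ell=0}^{m-1}a_\ell y_\ell^Ty'_\ell$ and its norm. Define
\begin{align*}
\mathcal A_k(Y)_0&\triangleq A(y_0)+\mu_ky_0+\sum_{1\le\ell<m}a_\ell w_{\ell,k}(y_0-y_\ell)+\sum_{\ell\ge m}a_\ell w_{\ell,k}(y_0-c_{\ell,k}),\\
\mathcal A_k(Y)_\ell&\triangleq w_{\ell,k}(y_\ell-y_0)+\mu_ky_\ell\qquad(1\le\ell<m).
\end{align*}
The comparison sequence of depth $m$ is given by $Y_1\triangleq0$ and the implicit steps
\[
Y_{k+1}=Y_k-\gamma_kV_k,\qquad V_k\in\mathcal A_k(Y_{k+1}).
\]
We denote the blocks of $Y_k$ and $V_k$ by $y_{\ell,k}$ and $v_{\ell,k}$. We also write $Z_k\triangleq(x_k,c_{1,k},\dots,c_{m-1,k})$.
\end{definition}

\begin{lemma}\label{lem:sm}
The operator $\mathcal A_k$ is maximal monotone, and it is strongly monotone with modulus $\kappa_k\triangleq\frac23\mu_k+\frac13 16^{-m}$. The vector $Y_{k+1}$ is well defined and $\mathcal F_k$-measurable, and its blocks lie in $X$.
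\end{lemma}

\section{Convergence and rate analysis}\label{sec:rate}
We first bound the distance from the run of the method to each comparison sequence.

\begin{lemma}\label{lem:tr}
Under Assumptions~\ref{as:p} and~\ref{as:s}, the sequence of depth $m$ satisfies
\[
\Lp{Z_k-Y_{k+1}}\le4^{m+1}\sqrt p\,\theta_k\qquad\text{for all }k\ge1.
\]
\end{lemma}

The main step shows that the centers and the comparison sequences move slowly. A comparison sequence inherits the speed bound of the centers that drive it, with no loss of a constant factor. Passing from one level to the next therefore costs only an additive error, and these errors are summable.

\begin{proposition}\label{prop}
Let Assumptions~\ref{as:p} and~\ref{as:s} hold, and put $C_m\triangleq3+80\sqrt p\,2^{-m/2}$. For all $k,m\ge1$:

\noindent(a) the sequence of depth $m$ satisfies $\max_{0\le\ell<m}\Lp{v_{\ell,k}}\le C_m\theta_k$;

\noindent(b) $\Lp{u_{m,k}}\le C_m\theta_k$.
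\end{proposition}

\begin{proof}
We first show that, at a fixed time $k$, statement (a) for all depths implies (b). If level $m$ is inactive, then $u_{m,k}=0$. Otherwise we use the sequence of depth $m+1$, for which
\[
u_{m,k}-v_{m,k}=8^{-m}(c_{m,k}-y_{m,k+1})-w_{m,k}(x_k-y_{0,k+1}).
\]
By the Cauchy--Schwarz inequality, this vector has norm at most $8^{-m}\sqrt{1+2^m}\,\|Z_k-Y_{k+1}\|$. Lemma~\ref{lem:tr} then gives
\[
\Lp{u_{m,k}}\le\big(C_{m+1}+16\sqrt{2p}\;2^{-m/2}\big)\theta_k\le C_m\theta_k .
\]

We now prove (a) for all depths by induction on $k$. Fix $m$. Put $e_{\ell,k}\triangleq y_{\ell,k+1}$ for $1\le\ell<m$, and $e_{\ell,k}\triangleq c_{\ell,k}$ for $\ell\ge m$. By Definition~\ref{def:c}, there is $\omega_k\in A(y_{0,k+1})$ such that
\begin{equation}\label{v0}
v_{0,k}=\omega_k+\mu_ky_{0,k+1}+\sum_{\ell\ge1}a_\ell w_{\ell,k}(y_{0,k+1}-e_{\ell,k}).
\end{equation}
At $k=1$ no level is active, so $v_{\ell,1}=0$ for $\ell\ge1$ and $\omega_1=(1+\gamma_1\mu_1)v_{0,1}$. Monotonicity gives $(\omega_1-F(0))^Tv_{0,1}\le0$. Hence $\|v_{0,1}\|\le1\le C_m\theta_1$.

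Let $k\ge2$. Set $\Delta\triangleq\mu_{k-1}-\mu_k$ and $W\triangleq\sum_{\ell\ge1} a_\ell w_{\ell,k}$. Subtract \eqref{v0} at time $k-1$ from \eqref{v0} at time $k$. Since $y_{0,k+1}-y_{0,k}=-\gamma_kv_{0,k}$, we obtain
\[
\big(1+\gamma_k(\mu_k+W)\big)v_{0,k}=v_{0,k-1}+(\omega_k-\omega_{k-1})-\sum_{\ell\ge1} a_\ell w_{\ell,k}(e_{\ell,k}-e_{\ell,k-1})+\varepsilon,
\]
where
\[
\varepsilon\triangleq-\Delta\, y_{0,k}+\sum_{\ell\ge1} a_\ell(w_{\ell,k}-w_{\ell,k-1})(y_{0,k}-e_{\ell,k-1}).
\]
Because $|w_{\ell,k}-w_{\ell,k-1}|\le\Delta$, we have $\|\varepsilon\|\le2\Delta$. Monotonicity of $A$ gives $(\omega_k-\omega_{k-1})^Tv_{0,k}\le0$. Taking the inner product with $v_{0,k}$ yields
\begin{align}
\big(1+\gamma_k(\mu_k+W)\big)\|v_{0,k}\|\le{}&\|v_{0,k-1}\|+\gamma_k\sum_{1\le\ell<m}a_\ell w_{\ell,k}\|v_{\ell,k}\|\notag\\
&+\gamma_{k-1}\sum_{\ell\ge m}a_\ell w_{\ell,k}\|u_{\ell,k-1}\|+2\Delta.\label{r0}
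\end{align}
The same subtraction in a block $1\le\ell<m$ gives
\begin{equation}\label{rl}
\big(1+\gamma_k(\mu_k+w_{\ell,k})\big)\|v_{\ell,k}\|\le\|v_{\ell,k-1}\|+\gamma_kw_{\ell,k}\|v_{0,k}\|+2\Delta .
\end{equation}

Let $R\triangleq\max_{0\le\ell<m}\Lp{v_{\ell,k}}$, which is finite because $X$ is bounded. Take $L^p$ norms in whichever of \eqref{r0} and \eqref{rl} belongs to a maximizing block. Statements (a) and (b) at time $k-1$, together with $C_\ell\le C_m$ for $\ell\ge m$, give
\begin{equation}\label{R}
\big(1+s_k^{-1}+\gamma_kW'\big)R\le C_m\theta_{k-1}+W'C_m\theta_{k-1}^3+2\Delta .
\end{equation}
Here $W'$ is either $\sum_{\ell\ge m}a_\ell w_{\ell,k}$ or $0$, so $W'\le1/15$. We have $s_k/s_{k-1}\le9/8$, and $(1+t)^b\le1+bt$ for $b\in[0,1]$. Therefore
\[
\theta_{k-1}-\theta_k\le\frac{3\theta_k}{8s_k},\qquad \theta_{k-1}^3-\theta_k^3\le\frac{\theta_k}{s_k},\qquad 2\Delta\le\frac{9\theta_k}{8s_k}.
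\]
Since $C_m\ge3$, we have $\frac38C_m+\frac1{15}C_m+\frac98\le C_m$. The right-hand side of \eqref{R} is thus at most $(1+s_k^{-1}+\gamma_kW')C_m\theta_k$, which proves (a).
\end{proof}

We can now state the rates, in the original units.

\begin{theorem}[Convergence rates for Algorithm~\ref{alg}]\label{thm:up}
Let Assumptions~\ref{as:p} and~\ref{as:s} hold, let $\beta\in[1/3,1/2]$, and recall that $\theta_k=(k+7)^{-(1-\beta)/2}$. For every $k\ge1$ there are random vectors $\tilde x_k\in X$ and $\omega_k\in A(\tilde x_k)$ with
\begin{equation}\label{cert}
\Lp{x_k-\tilde x_k}\le16\sqrt p\,D\theta_k,\qquad \Lp{\omega_k}\le120\sqrt p\,G\theta_k .
\end{equation}
Moreover, the following hold for all $k,K\ge1$.

\noindent(i) $\Lp{\Gap^*(x_k)}\le136\sqrt p\,GD\,\theta_k$.

\noindent(ii) If $F$ is $L$-Lipschitz, then $\Lp{\Gamma(x_k)}\le\Lp{\Gap(x_k)}\le\sqrt p\,(136G+16LD)D\,\theta_k$.

\noindent(iii) $\Lp{\max_i\Gamma_i(x_k)}\le46\sqrt p\,GD\,\theta_k\log(k+7)$.

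\noindent(iv) The average $\bar x_K\triangleq\frac1K\sum_{k=1}^Kx_k$ satisfies $\E[\Gap^*(\bar x_K)]\le11\,GD\,K^{-\beta}$.
\end{theorem}

\begin{proof}
Normalize as before. Take the sequence of depth $m=1$, and let $\tilde x_k\triangleq y_{0,k+1}$. The first bound in \eqref{cert} is Lemma~\ref{lem:tr}. Since $w_{\ell,k}(x_k-c_{\ell,k})=\mu_kc_{\ell,k}-u_{\ell,k}$, identity \eqref{v0} reads
\[
\omega_k=v_{0,k}-\mu_k\tilde x_k-\sum_{\ell\ge1} a_\ell w_{\ell,k}(\tilde x_k-x_k)-\sum_{\ell\ge1} a_\ell(\mu_kc_{\ell,k}-u_{\ell,k}).
\]
Proposition~\ref{prop} and Remark~\ref{rem:b} give $\Lp{\omega_k}\le(2C_1+2+\frac{16}{15}\sqrt p)\theta_k\le120\sqrt p\,\theta_k$. Parts (i)--(iii) follow from Lemma~\ref{lem:gap}, with $\tau=\theta_k$.

For (iv), fix $y\in X$. Let $Z_k=(x_k,c_{1,k},c_{2,k},\dots)$ and $U=(y,y,\dots)$, with the weighted norm of Definition~\ref{def:c} extended to all levels. By Remark~\ref{rem:b}, the update direction has norm at most $\|g_k\|+1$. Nonexpansiveness of the projection gives
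\begin{align*}
\|Z_{k+1}-U\|^2\le{}&\|Z_k-U\|^2+\gamma_k^2(\|g_k\|+1)^2\\
&-2\gamma_k\Big(g_k^T(x_k-y)+\sum_{\ell\ge1} a_\ell w_{\ell,k}\|x_k-c_{\ell,k}\|^2+\mu_k\langle Z_k,Z_k-U\rangle\Big).
\end{align*}
We have $\|Z_k-U\|^2\le2$ and $\langle Z_k,Z_k-U\rangle\ge-\|U\|^2/4\ge-1/2$. Dividing by $2\gamma_k$ and summing, we get
\begin{equation}\label{reg}
\sup_{y\in X}\sum_{k\le K}F(x_k)^T(x_k-y)\le\frac1{\gamma_K}+\sum_{k\le K}\frac{\mu_k+\gamma_k(\|g_k\|+1)^2}2+\Big|\sum_{k\le K}\delta_k^Tx_k\Big|+\Big\|\sum_{k\le K}\delta_k\Big\|.
\end{equation}
The right-hand side has expectation at most $4K^{1-\beta}+5K^{1-\beta}+2\sqrt K\le11K^{1-\beta}$. By monotonicity, the left-hand side is at least $K\,\Gap^*(\bar x_K)$.
\end{proof}

\begin{remark}
The derivation of \eqref{reg} applies to each player's block separately and does not use monotonicity. Each player therefore has expected regret at most $11GDK^{1-\beta}$ against arbitrary opponents. For $\beta=1/2$ this is the optimal order.
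\end{remark}

We return to \eqref{csvi} in the setting of \cite{ajy}. Suppose that $F$ is continuous and that each $f_j$ is finite and convex near $X$. Let $\tilde\nabla f_j$ be measurable subgradient selections, with $|f_j|\le D_f$ and $\|\tilde\nabla f_j\|\le C_f$ on $X$. Suppose also that some $\hat x\in X$ has $f_j(\hat x)\le-\sigma<0$ for all $j$.

Choose $B\ge2GD/\sigma$. Run Algorithm~\ref{alg} on pairs $(x,\lambda)\in X\times[0,B]^J$ with the sampled mapping
\begin{equation}\label{lag}
\Big(F(x,\xi)+J\lambda^{(j)}\tilde\nabla f_j(x),\ -Jf_j(x)\,\mathbf e_j\Big),
\end{equation}
where $j$ is drawn uniformly and independently in each round, and $\mathbf e_j$ is the $j$th unit vector. Use the constants $D'\triangleq(D^2+JB^2)^{1/2}$ and $G'\triangleq G+J(BC_f+D_f)$.

\begin{corollary}[Functional constraints]\label{cor:con}
Under these conditions and Assumptions~\ref{as:p} and~\ref{as:s}, there is a constant $C$, depending only on $G,D,B,J,C_f,D_f$, such that for all $k\ge1$,
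\[
\Big\|\Big[\sup_{y\in\mathcal X}F(y)^T(x_k-y)\Big]_+\Big\|_{L^p}+\Lp{\mathbf 1^T[f(x_k)]_+}\le C\sqrt p\,\theta_k .
\]
\end{corollary}

\begin{proof}
For $z=(x,\lambda)$ and $z'=(y,\lambda')$ in $X\times[0,B]^J$, put
\[
\Psi(z,z')\triangleq F(x)^T(x-y)+f(x)^T\lambda'-f(y)^T\lambda .
\]
Let $A(z)$ be the set of all $\omega$ with $\Psi(z,z')\le\omega^T(z-z')$ for every such $z'$. This operator is monotone because $\Psi(z,z')+\Psi(z',z)\ge0$. By convexity of the $f_j$, it contains the mean of \eqref{lag} plus the normal cone.

The function $\Psi$ is continuous, concave in $z'$, and zero on the diagonal. For any vector $b$, Ky Fan's inequality \cite{fan} therefore gives a $z$ with $\Psi(z,z')+(z-b)^T(z-z')\le0$ for all $z'$. Thus $I+A$ is onto, and $A$ is maximal monotone.

Apply \eqref{cert} with this $A$, and let $\tilde x$ be the primal part of the resulting point. Put $\iota\triangleq\mathbf 1^T[f(\tilde x)]_+$. Choose $\lambda'$ equal to $B$ on the constraints violated at $\tilde x$ and zero elsewhere. Then
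\begin{equation}\label{pen}
F(\tilde x)^T(\tilde x-y)+B\iota\le D'\|\omega_k\|\qquad\text{for all }y\in\mathcal X .
\end{equation}
By monotonicity, $F(y)^T(x_k-y)\le G\|x_k-\tilde x\|+D'\|\omega_k\|$ on $\mathcal X$.

The point $y=\tilde x+\frac{\iota}{\iota+\sigma}(\hat x-\tilde x)$ lies in $\mathcal X$ and satisfies $F(\tilde x)^T(\tilde x-y)\ge-B\iota/2$. So \eqref{pen} gives $\iota\le2D'\|\omega_k\|/B$. Finally, $\mathbf 1^T[f(x_k)]_+\le\iota+JC_f\|x_k-\tilde x\|$. Both bounds now follow from \eqref{cert}.
\end{proof}

\begin{corollary}[Almost sure convergence]
Let $\mathcal E_k$ be any error metric in Theorem~\ref{thm:up}(i)--(ii) or Corollary~\ref{cor:con}, under the corresponding hypotheses. If $p>2/(1-\beta)$, then $\mathcal E_k\to0$ almost surely. If $\|F(x,\xi)\|\le G$ almost surely for every $x$, then $\mathcal E_k=\mathcal O(\theta_k\sqrt{\log k})$ almost surely.
\end{corollary}

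\begin{proof}
In the first case, $\sum_k\E[\mathcal E_k^p]<\infty$. In the second, $\Lp{\mathcal E_k}\le C\sqrt p\,\theta_k$ holds for every $p\ge2$. Markov's inequality with $p=2\log k$ gives $\mathbb P(\mathcal E_k>eC\sqrt p\,\theta_k)\le k^{-2}$ for $k\ge3$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\section{Lower bound analysis}\label{sec:low}
Let $\mathcal B$ be the family of games \eqref{bil} in all dimensions $d$, where each player's gradient is observed with independent $N(0,I/d)$ noise. These games satisfy Assumptions~\ref{as:p} and~\ref{as:s} with $p=2$ and $D=G=3$, and their mappings are $1$-Lipschitz. Each unit ball contains the ball of radius $1/2$ around $z^*$, so
\begin{equation}\label{res}
\tfrac12\big(\|M(u-z^*)\|+\|M(u'-z^*)\|\big)\le\Gamma(u,u')\le\tfrac92 .
\end{equation}
A \emph{method} is any measurable, possibly randomized, rule that selects each profile from all earlier observations. It may be centralized, know the horizon, and see the exact costs of the profiles it plays.

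Classical lower bounds for linear equations use the fact that $K$ queries produce polynomials of degree at most $K$ in the matrix \cite{nem}. We show that noise reduces the usable degree to roughly $\sum_k\Gamma(x_k)^2$.

Fix integers $K,q\ge1$. For $i=1,\dots,2q$ put
\[
\vartheta_i\triangleq\frac{(2i-1)\pi}{2q},\qquad \nu_i\triangleq\sin\vartheta_i,\qquad \varpi_i\triangleq\frac1{4q^2\sin^2(\vartheta_i/2)} .
\]
M.~Riesz's interpolation formula \cite{riesz} states that $\sum_i\varpi_i=1$, and that $T'(0)=q\sum_i(-1)^{i+1}\varpi_iT(\vartheta_i)$ for every trigonometric polynomial $T$ of degree at most $q$. Taking $T(\vartheta)=Q(\sin\vartheta)$ gives
\begin{equation}\label{riesz}
|Q'(0)|\le q\Big(\sum_i\varpi_iQ(\nu_i)^2\Big)^{1/2}\qquad\text{for every real polynomial $Q$ with $\deg Q\le q$.}
\end{equation}

\begin{definition}[Hard games]\label{def:h}
Let $d\triangleq1600qK$. Split $\R^d$ into orthogonal subspaces $E_0,\dots,E_{2q}$, with $\dim E_0=d/2$ and $\dim E_i=400K$ for $i\ge1$. Let $P_i$ be the projection onto $E_i$, and put $M\triangleq P_0+\sum_{i\ge1}\nu_iP_i$. Choose $z^*$ with $P_0z^*=0$ and $\|P_iz^*\|^2=\varpi_i/4$ for $i\ge1$. The random game is \eqref{bil} with data $(OMO^T,Oz^*)$, where $O$ is a uniformly distributed orthogonal matrix.
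\end{definition}

We describe the interaction in the unrotated coordinates. Each round consists of two queries, one for each player's strategy. So $K$ rounds give queries $z_1,\dots,z_{2K}$ and, up to sign, responses $g_t=M(z_t-z^*)+\xi_t$. The next lemma is a noisy version of the usual reduction to Krylov methods by rotation; compare \cite{nem,chewi}.

\begin{lemma}\label{lem:span}
For every method, the interaction can be realized together with vectors $\zeta_t$ so that $\xi_1,\zeta_1,\dots,\xi_{2K},\zeta_{2K}$ are independent $N(0,I/d)$ vectors and
\begin{equation}\label{span}
z_t\in\operatorname{span}\{g_1,\dots,g_{t-1},\zeta_1,\dots,\zeta_t\}\qquad(t\le2K).
\end{equation}
Put $L_i\triangleq\operatorname{span}\{P_i\xi_t,P_i\zeta_t:t\le2K\}$. With probability at least $1-5qe^{-2K}$, both of the following hold.

\noindent(a) $\big\|P_0\sum_t(b_t\xi_t+b_t'\zeta_t)\big\|\ge\frac12\|(b,b')\|$ for all $b,b'\in\R^{2K}$.

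\noindent(b) $\operatorname{dist}(P_iz^*,L_i)\ge\frac12\|P_iz^*\|$ for all $i\ge1$.
\end{lemma}

The second lemma says that a recursion with small coefficients behaves like one of low degree, even when it is long.

\begin{lemma}\label{lem:poly}
Let $b_{ts}$, $1\le s<t\le2K$, be real numbers with $q\ge9+\log_2K+29\sum_{s<t}b_{ts}^2$. Define polynomials by
\begin{equation}\label{phi}
\phi_t(\nu)\triangleq\sum_{s=1}^{t-1}b_{ts}\big((1-\nu)\phi_s(\nu)+\nu\big).
\end{equation}
Then $\sum_i\varpi_i\nu_i^2(1-\phi_t(\nu_i))^2\ge1/(4q^2)$ for every $t\le2K$.
\end{lemma}

\begin{theorem}[Lower bound for all methods]\label{thm:low}
Let $q\ge18+2\log_2K$, and run any method on the random game of Definition~\ref{def:h}. With probability at least $1-5qe^{-2K}$,
\[
\sum_{k=1}^K\Gamma(x_k)^2>\frac q{1000}\qquad\text{or}\qquad\min_{k\le K}\Gamma(x_k)\ge\frac1{8q}.
\]
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:span}, and suppose that the first alternative fails. Put $\rho_t\triangleq\|M(z_t-z^*)\|$ and
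\[
o_t\triangleq z_t-g_t=(I-M)z_t+Mz^*-\xi_t .
\]
By \eqref{span} and induction, there are real coefficients such that
\begin{equation}\label{exp}
z_t=\sum_{s<t}b_{ts}o_s+\sum_{s\le t}b'_{ts}\zeta_s .
\end{equation}
The rest of the argument is deterministic, so these coefficients may depend on the observations in any way.

First project \eqref{exp} onto $E_0$. Since $P_0o_s=-P_0\xi_s$, Lemma~\ref{lem:span}(a) gives $\rho_t^2\ge\|P_0z_t\|^2\ge\frac14\sum_sb_{ts}^2$. By \eqref{res},
\[
\sum_{t}\sum_{s<t}b_{ts}^2\le4\sum_t\rho_t^2\le16\sum_k\Gamma(x_k)^2\le0.016\,q .
\]
Since $9+\log_2K\le q/2$, the hypothesis of Lemma~\ref{lem:poly} holds.

Next project \eqref{exp} onto $E_i$ for $i\ge1$. We have $P_io_s=(1-\nu_i)P_iz_s+\nu_iP_iz^*-P_i\xi_s$. By induction and \eqref{phi}, it follows that $P_iz_t\in\phi_t(\nu_i)P_iz^*+L_i$. Lemma~\ref{lem:span}(b) and Lemma~\ref{lem:poly} now give
\[
\rho_t^2\ge\sum_{i\ge1}\nu_i^2\|P_i(z_t-z^*)\|^2\ge\frac1{16}\sum_i\varpi_i\nu_i^2(1-\phi_t(\nu_i))^2\ge\frac1{64q^2}.
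\]
This holds for every $t$, so \eqref{res} yields the second alternative.
\end{proof}

\begin{corollary}[Optimality of the rates]\label{cor:opt}
There are absolute constants $c>0$ and $K_0$ such that the following hold for all $K\ge K_0$.

\noindent(i) Suppose that a method reports a profile $\hat x_K$ after $K$ rounds. Suppose that on every game in $\mathcal B$ it satisfies $\|\Gamma(x_k)\|_{L^2}\le r_k$ for $k\le K$, and $\E[\Gamma(\hat x_K)]\le\epsilon_K$. Then
\[
\epsilon_K\Big(\log K+\sum_{k=1}^Kr_k^2\Big)\ge c .
\]

\noindent(ii) For every method there is a game in $\mathcal B$ of dimension $\mathcal O(K^{4/3})$ on which, with probability at least $1-e^{-K}$, some round $k\in[K^{1/3},K]$ has $\Gamma(x_k)\ge ck^{-1/3}$.
\end{corollary}

\begin{proof}
(i) By \eqref{res}, we may assume that $r_k\le9/2$. Regard $\hat x_K$ as the profile played in round $K+1$. Apply Theorem~\ref{thm:low} with $K+1$ rounds and
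\[
q=\Big\lceil21000+2\log_2(K+1)+4000\sum_{k\le K}r_k^2\Big\rceil=\mathcal O(K).
\]
For large $K$, the exceptional probability is at most $1/4$. By Markov's inequality and \eqref{res}, with probability at least $3/4$ the squared gaps sum to at most $4\sum_kr_k^2+21\le q/1000$. Hence $\Gamma(\hat x_K)\ge1/(8q)$ with probability at least $1/2$, and so $\epsilon_K\ge1/(16q)$.

(ii) Take $q=\lceil21000K^{1/3}\rceil$ and $c\le10^{-6}$. Suppose that $\Gamma(x_k)<ck^{-1/3}$ throughout $[K^{1/3},K]$. Then
\[
\sum_{k\le K}\Gamma(x_k)^2\le\big(\tfrac{81}4+3c^2\big)K^{1/3}\le\frac q{1000}\qquad\text{and}\qquad\Gamma(x_K)<\frac1{8q}.
\]
By Theorem~\ref{thm:low}, this event has probability at most $e^{-K}$ for large $K$. The same bound then holds for some fixed rotation $O$.
\end{proof}

Corollary~\ref{cor:opt}(i) identifies the optimal exponents. Let $\alpha,\beta>0$, and suppose that $r_k=\mathcal O(k^{-\alpha})$ and $\epsilon_K=\mathcal O(K^{-\beta})$. Then $2\alpha+\beta\le1$, and at equality neither $\mathcal O$ can be replaced by $o$. Choosing $\hat x_K=x_K$ shows that $r_k=o(k^{-1/3})$ is impossible. The restriction $\beta\le1/2$ already holds for stochastic linear minimization \cite{ny}. Conversely, Theorem~\ref{thm:up} with parameter $\max\{\beta,1/3\}$ attains every remaining pair. Thus, for the dual gap under Assumptions~\ref{as:p} and~\ref{as:s} with $p=2$, the attainable exponents are exactly those with
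\[
\alpha\le\tfrac13,\qquad\beta\le\tfrac12,\qquad2\alpha+\beta\le1 .
\]
In a zero-sum game, $K\,\Gamma(\bar x_K)$ is at most the sum of the two players' regrets. Expected regret $\mathcal O(\sqrt K)$ therefore forces $\alpha\le1/4$, and so does a reported rate of $\log(K)/\sqrt K$.

\section{Conclusion}\label{sec:con}
We have determined the optimal rate at which actual play can converge in stochastic monotone games, together with its trade-off against the accuracy of a reported solution. One uncoupled method attains the whole trade-off, and it extends to sampled functional constraints. Averaged profiles can match the rates of stochastic optimization, but played profiles cannot.

The lower bounds concern dimension-free guarantees, in mean square or along the sample path. They do not exclude faster rates with dimension-dependent constants, or faster first-moment rates obtained through rare large excursions. We have also not optimized the dependence on the number of constraints.

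\section{Appendix}\label{sec:app}
\subsection{Proof of Lemma~\ref{lem:gap}}
Let $v\in A(y)$ and $z=\Pi_X[y]$. For every $t\ge0$ we have $F(z)+t(y-z)\in A(z)$, so $(v-F(z))^T(y-z)\ge t\|y-z\|^2$. Hence $y=z\in X$.

(i) For $z\in X$, monotonicity gives $F(z)^T(y-z)\le v^T(y-z)\le D\|v\|$. Add the inequality $F(z)^T(x-y)\le G\|x-y\|$.

(ii) Convexity of the costs gives $\Gamma\le\Gap$. For continuous $F$, the operator $F+\mathcal N_X$ is maximal monotone \cite{rock}, so it equals $A$. Thus $F(y)^T(y-z)\le D\|v\|$ for $z\in X$. The claim follows from
\[
F(x)^T(x-z)=F(x)^T(x-y)+(F(x)-F(y))^T(y-z)+F(y)^T(y-z).
\]

(iii) Let $z=(z_i,x_{-i})\in X$ and $z^t=x+t(z-x)$. The function $t\mapsto H_i(z^t)$ is convex and Lipschitz on $[0,1]$, so
\[
H_i(x)-H_i(z)=\int_0^1F(z^t)^T(x-z)\,dt .
\]
The integrand is at most $GD$. It also equals $F(z^t)^T(x-z^t)/t$, which is at most $\Gap^*(x)/t$. Use the first bound on $[0,\tau]$ and the second on $[\tau,1]$.\qed

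\subsection{Proof of Lemma~\ref{lem:lp}}
We may assume $\Lp Y>0$. Let $\varphi(t)\triangleq\E\|Y+tW\|^p$. Then $\varphi'(0)=0$, and $\varphi\ge\varphi(0)>0$ by convexity. H\"older's inequality gives
\[
\varphi''(t)\le p(p-1)\E\big[\|Y+tW\|^{p-2}\|W\|^2\big]\le p(p-1)\varphi(t)^{1-2/p}\Lp W^2 .
\]
Since $2/p\le1$, we obtain $(\varphi^{2/p})''\le\frac2p\varphi^{2/p-1}\varphi''\le2(p-1)\Lp W^2$. Taylor's formula on $[0,1]$ gives the result.\qed

\subsection{Proof of Lemma~\ref{lem:sm}}
The operator $\mathcal A_k$ is the sum of the maximal monotone operator $Y\mapsto(A(y_0),0,\dots,0)$ and an affine map. The quadratic form of the linear part is
\[
\mu_k\|Y\|^2+\sum_{1\le\ell<m}a_\ell w_{\ell,k}\|y_0-y_\ell\|^2+\sum_{\ell\ge m}a_\ell w_{\ell,k}\|y_0\|^2 .
\]
The numbers $a_\ell w_{\ell,k}$ are nonincreasing in $\ell$, and $\|Y\|^2\le3\|y_0\|^2+\sum_{1\le\ell<m}\|y_0-y_\ell\|^2$. So the form is at least $(\mu_k+a_mw_{m,k}/3)\|Y\|^2$. This is at least $\kappa_k\|Y\|^2$, because $a_mw_{m,k}\ge16^{-m}-\mu_k$. Hence $\mathcal A_k$ is maximal and strongly monotone.

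Its resolvent is defined everywhere and depends continuously on $Y_k$ and on the centers $c_{\ell,k}$. This gives existence and measurability. Lemma~\ref{lem:gap} gives $y_{0,k+1}\in X$. For $\ell\ge1$, the block
\[
y_{\ell,k+1}=\frac{y_{\ell,k}+\gamma_kw_{\ell,k}y_{0,k+1}}{1+\gamma_k(w_{\ell,k}+\mu_k)}
\]
is a convex combination of $y_{\ell,k}$, $y_{0,k+1}$ and $0$. By induction it lies in $X$.\qed

\subsection{Proof of Lemma~\ref{lem:tr}}
Let $\Phi_k\in\mathcal A_k(Z_k)$ be the element obtained by selecting $F(x_k)\in A(x_k)$. By Remark~\ref{rem:b}, it differs from $(F(x_k),0,\dots,0)$ by at most $2/3$ in norm. Hence $\|\Phi_k\|^2\le3$. The vector $Z_{k+1}$ is obtained from $Z_k-\gamma_k\Phi_k-\gamma_k(\delta_k,0,\dots,0)$ by projecting the first block onto $X$.

Put $S\triangleq Z_k-Y_{k+1}$, so that $Z_k-Y_k=S-\gamma_kV_k$. Lemma~\ref{lem:sm} gives $\langle\Phi_k-V_k,S\rangle\ge\kappa_k\|S\|^2$. Therefore
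\begin{align*}
\|S-\gamma_k\Phi_k\|^2&\le\|Z_k-Y_k\|^2-\gamma_k^2\|V_k\|^2-2\gamma_k\kappa_k\|S\|^2+3\gamma_k^2\\
&\le(1-\gamma_k\kappa_k)\|Z_k-Y_k\|^2+3\gamma_k^2 .
\end{align*}
The second step uses $\|Z_k-Y_k\|^2\le2\|S\|^2+2\gamma_k^2\|V_k\|^2$ and $2\gamma_k\kappa_k\le1$.

The vector $S-\gamma_k\Phi_k$ is $\mathcal F_k$-measurable, and $\Lp{\delta_k}\le2$. Since $y_{0,k+1}\in X$, the projection does not increase the distance to $Y_{k+1}$. Lemma~\ref{lem:lp} and Minkowski's inequality in $L^{p/2}$ give
\[
\Lp{Z_{k+1}-Y_{k+1}}^2\le\Big(1-\frac2{3s_k}-\frac{\gamma_k}{3\cdot16^m}\Big)\Lp{Z_k-Y_k}^2+4p\gamma_k^2 .
\]
We have $Z_1=Y_1$ and $\gamma_{k+1}\ge(1-\frac2{3s_k})\gamma_k$. By induction, $\Lp{Z_k-Y_k}^2\le12p\,16^m\gamma_k$ for all $k$. Finally, $\Lp{Z_{k+1}-Z_k}\le2\gamma_k\le2\theta_k$, so
\[
\Lp{Z_k-Y_{k+1}}\le\big(4^m\sqrt{12p}+2\big)\theta_k\le4^{m+1}\sqrt p\,\theta_k .
\]
This is the claimed bound.\qed

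\subsection{Proof of Lemma~\ref{lem:span}}
The noise is isotropic, so the interaction can be simulated as follows. The method proposes $z_t'$. The fixed game $(M,z^*)$ is queried at $z_t=O^Tz_t'$ and returns $g_t$. The method then receives $Og_t$. Exact costs are functions of the $z_t$ and require no further access to $O$.

Generate $O$ only as these evaluations require it. Before query $t$, it has been specified on $W_t\triangleq\operatorname{span}\{z_s,g_s:s<t\}$. By invariance of Haar measure and induction over the evaluations, its restriction to $W_t^\perp$ is conditionally a uniformly distributed isometry onto $(OW_t)^\perp$.

Hence $z_t$ is the sum of a known vector in $W_t$ and a known multiple of a uniform unit vector in $W_t^\perp$. Generate that unit vector by normalizing the projection of a fresh Gaussian vector $\zeta_t$ onto $W_t^\perp$. Then $z_t\in W_t+\R\zeta_t$, and \eqref{span} follows by induction.

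For (a) and (b) we use \cite[Theorem~II.13]{ds}. For a standard Gaussian $n_1\times n_2$ matrix with $n_1\ge n_2$, each of the events
\[
\sigma_{\min}<\sqrt{n_1}-\sqrt{n_2}-\tau,\qquad\sigma_{\max}>\sqrt{n_1}+\sqrt{n_2}+\tau
\]
has probability at most $e^{-\tau^2/2}$. Take $\tau=2\sqrt K$.

With $n_1=d/2$ and $n_2=4K$, we have $(\sqrt{d/2}-4\sqrt K)/\sqrt d\ge1/2$. So (a) fails with probability at most $e^{-2K}$.

For (b), the law of $L_i$ is invariant under rotations of $E_i$. We may therefore replace $P_iz^*$ by an independent Gaussian vector in $E_i$. This gives a matrix with $n_1=400K$ and $n_2=4K+1\le5K$. The distance from a column to the span of the others, divided by the length of that column, is at least $\sigma_{\min}/\sigma_{\max}$. Except with probability $2e^{-2K}$, this ratio is at least $(18-\sqrt5)/(22+\sqrt5)>1/2$.

The total failure probability is at most $(1+4q)e^{-2K}\le5qe^{-2K}$.\qed

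\subsection{Proof of Lemma~\ref{lem:poly}}
Put $\tau_t^2\triangleq\sum_{s<t}b_{ts}^2$ and $\eta\triangleq\sum_t\tau_t^2$. Fix a complex number $\nu$ with $|\nu|=2$, and let
\[
S_t\triangleq\sum_{s\le t}|(1-\nu)\phi_s(\nu)+\nu|^2 .
\]
The Cauchy--Schwarz inequality gives $|\phi_t(\nu)|^2\le\tau_t^2S_{t-1}$. Hence $S_t\le(1+18\tau_t^2)S_{t-1}+8$, and so $S_t\le8te^{18\eta}$. Since $\tau_t\le\sqrt\eta\le e^\eta$, the polynomial $\psi(\nu)\triangleq\nu(1-\phi_t(\nu))$ satisfies
\[
|\psi(\nu)|\le\Lambda\triangleq8\sqrt{2K}\,e^{10\eta}\qquad\text{for }|\nu|=2 .
\]

Let $Q$ be the Taylor polynomial of $\psi$ at zero of degree $q$. Cauchy's estimates give $|\psi-Q|\le\Lambda2^{-q}$ on $[-1,1]$. The hypothesis implies $2\Lambda\le2^{q/2}$ and $q\le2^{q/2}$, so this error is at most $1/(2q)$.

By \eqref{phi} and induction, $\phi_t(0)=0$. Thus $Q'(0)=\psi'(0)=1$. By \eqref{riesz} and the triangle inequality,
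\[
\Big(\sum_i\varpi_i\psi(\nu_i)^2\Big)^{1/2}\ge\frac1q-\frac1{2q}=\frac1{2q}.
\]
Squaring gives the result.\qed

\end{document}
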